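# A Short Projection Proof of the Optimal Instrumental Variable for Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-squares temporal difference (LSTD) learning is an instrumental variable method, and Ueno et al. (2008) identified the instrumental variable with the smallest asymptotic variance. This article reproves their theorem by projecting an arbitrary instrumental variable onto the proposed optimum. A single orthogonality relation shows that the proposed variable is 1) a valid instrumental variable, 2) optimal in the matrix order, even against variables that use past states, and 3) unique up to a nonsingular matrix. Neither the projection nor the minimum variance has to be computed. The idea of projecting estimating functions is classical, and the contribution here is the economy of the proof.

## 1. Introduction

Policy evaluation in reinforcement learning is the estimation of a value function from an observed trajectory. When the value function is linear in known features, the Bellman equation becomes a regression whose input is correlated with its noise. LSTD removes the effect of this correlation by using the features as an instrumental variable (Bradtke & Barto, 1996). Ueno et al. (2008) showed that the best instrumental variable is the conditional mean of the input divided by the conditional variance of the noise. They later extended their framework to online learning (Ueno et al., 2011). The same weighting was known earlier for estimating functions of stochastic processes (Godambe, 1985) and for conditional moment restrictions (Chamberlain, 1987).

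The proof by Ueno et al. (2008) finds a stationary point of the trace of the variance, and then verifies global optimality by a matrix perturbation calculation. Shorter proofs are known in statistics and econometrics. The shortest that I know evaluates the minimum variance and writes the excess over it as a second moment (Newey & McFadden, 1994, Section 5). Closely related forms are the optimality criterion of Heyde (1997, Chapter 2) and the matrix Cauchy–Schwarz inequality (Tripathi, 1999).

This article instead improves the competing instrumental variable by a projection. The principle goes back to the Gauss–Markov theorem, and is central to the geometric theory of estimating functions (Small & McLeish, 1994; Amari & Kawanabe, 1997; see also Merkouris, 2007). Ueno et al. (2008, Lemma 4) themselves use a projection to discard past states. If one projects directly onto the span of the proposed optimum, that one step proves the whole theorem.

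Below we derive the asymptotic variance (Lemma 1) and prove the optimality theorem with its equality case (Theorem 1). The same reasoning gives the optimal constant shift (Theorem 2), whose proof was only outlined in the original article. No result of that article is assumed.

## 2. Background

### 2.1. MDPs and Policy Evaluation

Consider a Markov decision process (MDP) with finitely many states and actions, run under a fixed policy $\pi$. At time $t$ the state is $s_t$, the action is $a_t$, and the reward is $r_{t+1}=r(s_t,a_t,s_{t+1})$.

**Assumption 1.** *The chain of states has a unique stationary distribution $d$.*

We write $\mathbb E_d$ for expectation under the stationary process. The value function is

$$V^\pi(s):=\sum_{t=0}^\infty \gamma^t\,\mathbb E^\pi[y_t\mid s_0=s].$$

For discounted reward, $0\le\gamma<1$ and $y_t:=r_{t+1}$. For average reward, $\gamma=1$ and $y_t:=r_{t+1}-\bar r$, where $\bar r:=\mathbb E_d[r_{t+1}]$. In the second case, as in Ueno et al. (2008), the series is taken to converge and $\bar r$ is treated as given.

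**Assumption 2.** *For a given feature map $\phi$ with values in $\mathbb R^m$, there is a parameter $\theta^*$ with $V^\pi(s)=\phi(s)^\top\theta^*$ for all $s$.*

Put $\phi_t:=\phi(s_t)$, and define the input and the noise by

$$x_t:=\phi_t-\gamma\phi_{t+1},\qquad \epsilon_t:=y_t-x_t^\top\theta^*. \tag{1}$$

The Bellman equation says that $\mathbb E^\pi[\epsilon_t\mid s_t]=0$. Let $\sigma^2(s_t):=\mathbb E^\pi[\epsilon_t^2\mid s_t]$, and let $h_t$ be the history of states and actions ending with $s_t$. Both $x_t$ and $\epsilon_t$ are functions of $(s_t,a_t,s_{t+1})$, so the Markov property gives

$$\mathbb E^\pi[\epsilon_t\mid h_t]=0,\qquad \mathbb E^\pi[\epsilon_t^2\mid h_t]=\sigma^2(s_t),\qquad \mathbb E^\pi[x_t\mid h_t]=\mathbb E^\pi[x_t\mid s_t]. \tag{2}$$

### 2.2. Instrumental Variables and Estimating Functions

Let $z_t\in\mathbb R^m$ be a function of $(s_{t-T},\dots,s_t)$ for some finite $T$, with the trajectory starting at time $-T$. Such a function is automatically bounded. Define

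$$A_z:=\mathbb E_d[z_tx_t^\top],\qquad M_z:=\mathbb E_d[\epsilon_t^2z_tz_t^\top].$$

We call $z_t$ an *instrumental variable* if $A_z$ is nonsingular. The estimating function $z_t(y_t-x_t^\top\theta)$ then yields the estimator

$$\hat\theta_z:=\Big[\sum_{t=0}^{N-1}z_tx_t^\top\Big]^{-1}\sum_{t=0}^{N-1}z_ty_t, \tag{3}$$

which we set to zero if the inverse does not exist. LSTD is the case $z_t=\phi_t$. The asymptotic variance is

$$\mathrm{AV}[\hat\theta_z]:=\frac1N A_z^{-1}M_zA_z^{-\top}. \tag{4}$$

This is the matrix minimized by Ueno et al. (2008, eq. (20)). If $z_t$ is replaced by $Cz_t$ for a nonsingular constant matrix $C$, then $C$ cancels from both (3) and (4).

The next lemma justifies the name of (4) and is not used in the optimality proof. It rests on two standard limit theorems.

- **Ergodic theorem.** In a finite Markov chain with a unique stationary distribution, the time average of any function converges almost surely to its stationary mean, from any initial distribution (Norris, 1997, Theorem 1.10.2, applied once the chain has entered its closed class).
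- **Martingale central limit theorem.** Suppose $\xi_t\in\mathbb R^m$ are uniformly bounded martingale differences and $N^{-1}\sum_{t=0}^{N-1}\xi_t\xi_t^\top$ converges in probability to a constant $M$. Then $N^{-1/2}\sum_{t=0}^{N-1}\xi_t$ converges in distribution to $\mathcal N(0,M)$ (Hall & Heyde, 1980, Theorem 3.2, applied to each linear combination).

**Lemma 1.** *For any instrumental variable and any initial distribution, $\sqrt N(\hat\theta_z-\theta^*)$ converges in distribution to $\mathcal N(0,A_z^{-1}M_zA_z^{-\top})$.*

**Proof** Whenever the inverse exists, (1) and (3) give

$$\sqrt N(\hat\theta_z-\theta^*)=\Big[\frac1N\sum_{t=0}^{N-1}z_tx_t^\top\Big]^{-1}\frac1{\sqrt N}\sum_{t=0}^{N-1}z_t\epsilon_t .$$

The windows $(s_{t-T},\dots,s_t,a_t,s_{t+1})$ form a finite Markov chain whose only stationary distribution is the one induced by $d$. By the ergodic theorem, the bracket tends to the nonsingular matrix $A_z$, and the average of $\epsilon_t^2z_tz_t^\top$ tends to $M_z$. By (2), the bounded vectors $z_t\epsilon_t$ are martingale differences, so the last factor tends in distribution to $\mathcal N(0,M_z)$. Slutsky's lemma finishes the proof. (Q.E.D.)

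## 3. Main Results

We write $P\succeq Q$ when $P-Q$ is positive semidefinite. The proposed optimum is

$$z_t^*:=\frac{\mathbb E^\pi[x_t\mid s_t]}{\sigma^2(s_t)}=\frac{\phi_t-\gamma\,\mathbb E^\pi[\phi_{t+1}\mid s_t]}{\mathbb E^\pi[\epsilon_t^2\mid s_t]}, \tag{5}$$

which covers both discounted reward and average reward. As in the original theorem, this formula presupposes that $\sigma^2(s)>0$. We need this only at states with $d(s)>0$, and $z_t^*$ may be defined arbitrarily elsewhere.

**Theorem 1** (Ueno et al., 2008, Theorem 1). *Let $z_t$ be any instrumental variable, depending on any finite number of past states. Then $z_t^*$ is also an instrumental variable, and*

$$\mathrm{AV}[\hat\theta_z]\succeq \mathrm{AV}[\hat\theta_{z^*}].$$

*Equality holds if and only if $z_t=Cz_t^*$ almost surely under the stationary process, for a nonsingular constant matrix $C$.*

Appendix A contains the proof. In words, the residual of a weighted regression of $z_t$ on $z_t^*$ contributes nothing to $A_z$ and can only increase $M_z$.

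For comparison, the short classical proof mentioned in Section 1 has four steps in this notation:

1. Show by conditioning that $A_z=\mathbb E_d[\epsilon_t^2z_tz_t^{*\top}]$.
2. Assume, or prove separately, that $F:=M_{z^*}$ is nonsingular.
3. Evaluate $\mathrm{AV}[\hat\theta_{z^*}]=F^{-1}/N$.
4. Expand the second moment of $\epsilon_t(A_z^{-1}z_t-F^{-1}z_t^*)$, and reduce its four terms to $A_z^{-1}M_zA_z^{-\top}-F^{-1}$.

Appendix A keeps the conditioning in step 1. The nonsingularity in step 2 comes out as a by-product, step 3 is unnecessary, and Pythagoras' theorem replaces the calculation in step 4. The two proofs arrive at the same nonnegative remainder, so the present one is a shorter route through the same geometry. The saving is large relative to the original proof, but only a few lines relative to the classical one.

Ueno et al. (2008) also optimize over the constant shifts $z_t+c$ of a given instrumental variable. Their answer takes a compact form in terms of the scalar

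$$q_t:=1-u^\top z_t,\qquad u:=A_z^{-\top}\mathbb E_d[x_t]. \tag{6}$$

**Theorem 2** (Ueno et al., 2008, Theorem 2). *Let $z_t$ be an instrumental variable, and suppose that the denominator of*

$$c^*:=-\frac{\mathbb E_d[\epsilon_t^2q_tz_t]}{\mathbb E_d[\epsilon_t^2q_t]} \tag{7}$$

*is nonzero. Then $z_t+c^*$ is an instrumental variable, and $\mathrm{AV}[\hat\theta_{z+c}]\succeq\mathrm{AV}[\hat\theta_{z+c^*}]$ whenever $z_t+c$ is an instrumental variable.*

Substituting (6) into (7) recovers their eq. (23). Appendix B contains the proof.

## 4. A Worked Example

The projection can be carried out by hand in a two-state MDP. Write functions of the state as pairs. Let the next state be uniform on $\{1,2\}$, let $\gamma=1/2$, and let the reward on leaving a state be $(0,2)$. The value function is $(1,3)$, which we take as the single feature, so that $\theta^*=1$.

Here $\epsilon_t=\pm1/2$ and $\mathbb E^\pi[x_t\mid s_t]=(0,2)$, so $z^*=(0,8)$. The LSTD variable splits into its projection and a residual:

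$$\phi=(1,3)=\tfrac38z^*+(1,0).$$

The residual contributes nothing to $A_\phi=3$, but contributes $1/8$ to $M_\phi=10/8$. Discarding it lowers the asymptotic variance from $10/(72N)$ to the minimum $9/(72N)$.

## 5. Conclusion

Projecting any instrumental variable onto the span of (5) preserves $A_z$ and does not increase $M_z$. This one observation gives the validity, optimality and uniqueness of the variable of Ueno et al. (2008). It treats both definitions of the value function together, and needs no separate argument for past states.

## A. Proof of Theorem 1: One Projection

Under the stationary process, project each component of $\epsilon_tz_t$ orthogonally in $L^2$ onto the span of the $m$ components of $\epsilon_tz_t^*$. This is possible whether or not those components are linearly independent. Collect the coefficients in an $m\times m$ matrix $C$, and put $\delta_t:=z_t-Cz_t^*$. Then

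$$0=\mathbb E_d[\epsilon_t^2\,\delta_tz_t^{*\top}]=\mathbb E_d[\delta_tx_t^\top]. \tag{8}$$

The first equality is the orthogonality of the residual. The second holds because $\delta_t$ is a function of $h_t$, while $\epsilon_t^2z_t^*$ and $x_t$ have the same conditional mean given $h_t$, by (2) and (5).

Substituting $z_t=Cz_t^*+\delta_t$ and using (8), we get

$$A_z=A_{Cz^*}=CA_{z^*},\qquad M_z=M_{Cz^*}+M_\delta. \tag{9}$$

Since $A_z$ is nonsingular, so are its square factors $C$ and $A_{z^*}$. Hence $z_t^*$ is an instrumental variable, and $Cz_t^*$ has the same asymptotic variance as $z_t^*$. Inserting (9) into (4) gives

$$\mathrm{AV}[\hat\theta_z]=\mathrm{AV}[\hat\theta_{z^*}]+\frac1NA_z^{-1}M_\delta A_z^{-\top}\succeq\mathrm{AV}[\hat\theta_{z^*}]. \tag{10}$$

Equality forces $M_\delta=\mathbb E_d[\sigma^2(s_t)\delta_t\delta_t^\top]=0$, that is, $z_t=Cz_t^*$ almost surely. The converse holds because a nonsingular $C$ cancels from (4). (Q.E.D.)

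## B. Proof of Theorem 2: Constant Shifts

Put $w_t:=z_t+c^*$. The definitions (7) and (6) give, respectively,

$$\mathbb E_d[\epsilon_t^2q_tw_t]=0,\qquad \mathbb E_d[q_tx_t]=\mathbb E_d[x_t]-A_z^\top u=0. \tag{11}$$

We have $q_t+u^\top w_t=\kappa$, where $\kappa:=1+u^\top c^*$ is a constant. Multiplying by $\epsilon_t^2q_t$ and taking expectations gives $\mathbb E_d[\epsilon_t^2q_t^2]=\kappa\,\mathbb E_d[\epsilon_t^2q_t]$. The left side is positive, since otherwise $\epsilon_tq_t=0$ almost surely and the denominator of (7) would vanish. Thus $\kappa\ne0$.

Let $z_t+c$ be any instrumental variable; $c=0$ gives one. With $b:=(c-c^*)/\kappa$,

$$z_t+c=w_t+b\kappa=(I+bu^\top)w_t+bq_t .$$

By (11), the residual $\delta_t:=bq_t$ satisfies (8) with $w_t$ in place of $z_t^*$. The passage from (8) to (10) therefore applies with $(z_t+c,\,w_t,\,I+bu^\top)$ in place of $(z_t,\,z_t^*,\,C)$, and proves both claims. (Q.E.D.)

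## References

Amari, S., & Kawanabe, M. (1997). Information geometry of estimating functions in semi-parametric statistical models. *Bernoulli*, *3*, 29–54.

Bradtke, S., & Barto, A. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning*, *22*, 33–57.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, *34*, 305–334.

Godambe, V. (1985). The foundations of finite sample estimation in stochastic processes. *Biometrika*, *72*, 419–428.

Hall, P., & Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Heyde, C. (1997). *Quasi-Likelihood and Its Application*. Springer.

Merkouris, T. (2007). Transform martingale estimating functions. arXiv:0711.3577.

Newey, W., & McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics*, *4*, 2111–2245.

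Norris, J. (1997). *Markov Chains*. Cambridge University Press.

Small, C., & McLeish, D. (1994). *Hilbert Space Methods in Probability and Statistical Inference*. Wiley.

Tripathi, G. (1999). A matrix extension of the Cauchy-Schwarz inequality. *Economics Letters*, *63*, 1–3.

Ueno, T., Kawanabe, M., Mori, T., Maeda, S., & Ishii, S. (2008). A semiparametric statistical approach to model-free policy evaluation. *Proceedings of the 25th International Conference on Machine Learning*.

Ueno, T., Maeda, S., Kawanabe, M., & Ishii, S. (2011). Generalized TD learning. *Journal of Machine Learning Research*, *12*, 1977–2020.
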